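# Replay Exponentially Accelerates Softmax Policy Mirror Ascent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Softmax policy mirror ascent (SPMA) improves a policy by weighted maximum likelihood on its own actions. It was proposed as a practical method with the guarantees of natural policy gradient (NPG). We show that under function approximation it can be exponentially slower. With $K$ actions, effective horizon $H$, exact surrogates and features that realize every action-value function, SPMA can need $K^{\Omega(H)}$ iterations under every admissible step-size sequence. For bandits its worst-case complexity is $\tilde\Theta(\sqrt K)$, and the lower bound extends to reward-weighted regression and rejection-sampling fine-tuning. Our main result is that keeping old data removes this barrier. We minimize a convex combination of past SPMA surrogates, with non-negative step-sizes fixed in advance. For every realizable feature map, this returns an $\epsilon$-optimal policy in $\tilde O(H^6/\epsilon)$ iterations, with polylogarithmic dependence on $K$ and on the smallest initial-state probability. For an arbitrary non-linear policy class, polynomially many iterations suffice as soon as the class contains the entropy-regularized optimal policies. The class need not be closed under any update.

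## 1 INTRODUCTION

Many policy optimization methods reduce reinforcement learning to supervised learning. They sample actions, weight each one by its return, and refit the policy by maximum likelihood. Examples are reward-weighted regression [Dayan and Hinton, 1997; Peters and Schaal, 2007], rejection-sampling fine-tuning [Dong et al., 2023] and SPMA [Vaswani et al., 2021; Asad et al., 2025]. The weights of SPMA are affine in the advantage, so Monte Carlo returns give an unbiased surrogate without a critic. For log-linear policies this surrogate is convex.

In the tabular setting, such methods are known to reach an optimal policy [Štrupl et al., 2022; Brun and Sun, 2026]. With function approximation (FA), the reweighted policy generally falls outside the policy class. Asad et al. [2025] then obtain convergence to a neighbourhood of the optimum, at a rate that depends on the iterates. NPG [Kakade, 2001] has a stronger guarantee. Whenever the features realize the action-value functions, it coincides with tabular NPG and needs $O(H^2\ln K/\epsilon)$ iterations [Agarwal et al., 2021].

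We ask whether weighted maximum likelihood admits a guarantee of this kind. Asad et al. [2025] name adaptive step-sizes and an off-policy variant as directions for future work. We prove that the first cannot provide such a guarantee, and that the second does.

**Contribution 1**: Section 3 gives realizable instances on which SPMA needs $\Omega(\sqrt K)$ iterations (bandits) and $K^{\Omega(H)}$ iterations (MDPs). The step-sizes may be chosen with full knowledge of the instance. An upper bound shows that the first result is tight up to logarithms, and the second up to the constant in the exponent.

**Contribution 2**: Section 4 equips SPMA with a replay buffer. Each iteration is still one maximum-likelihood fit with positive sample weights, and uses neither a critic nor importance ratios. The schedule does not depend on the features, rewards or transitions.

**Contribution 3**: For any policy class that contains the entropy-regularized optimal policies, we prove a polynomial iteration bound (Theorem 4). The usual requirement that every update be nearly representable is thus replaced by realizability of one fixed curve of policies.

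**Contribution 4**: For log-linear policies with realizable action values, we sharpen the bound to $\tilde O(H^6/\max\{\epsilon,\Delta\})$, where $\Delta$ is the action gap (Theorem 5). This is an exponential improvement on the instances of Section 3. Up to logarithms, no replay scheme has a better worst-case dependence on $\epsilon$.

## 2 PROBLEM FORMULATION

Let $\langle\mathcal S,\mathcal A,P,r,\rho,\gamma\rangle$ be a finite discounted MDP with $K=|\mathcal A|\ge2$, rewards in $[0,1]$ and $H=1/(1-\gamma)$. We write $V^\pi$, $Q^\pi$ and $A^\pi=Q^\pi-V^\pi$ for the value, action-value and advantage functions, and $J(\pi)=\mathbb E_{s\sim\rho}V^\pi(s)$. The normalized discounted state occupancy is $d^\pi$, and it satisfies $d^\pi\ge\rho/H$.

For $\epsilon\in(0,1]$, a policy is *$\epsilon$-optimal* if $\|V^*-V^\pi\|_\infty\le\epsilon$. We assume that some action is suboptimal and let $\Delta$ be the smallest positive value of $V^*(s)-Q^*(s,a)$. A bandit has one state and $\gamma=0$.

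Let $\Pi$ be a class of softmax policies $\pi_\theta(a|s)\propto\exp f_\theta(s,a)$. Define
$$U_\eta\pi=\pi\,(1+\eta A^\pi),\qquad D_\mu(\pi,\pi')=\sum_s\mu(s)\,\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\pi'(\cdot|s)\big).$$
The *target* $U_\eta\pi$ is a policy for every *admissible* step-size $\eta\in[0,1-\gamma]$. With its ideal surrogate, SPMA is the iteration
$$\pi_{t+1}=\arg\min_{\pi\in\Pi}D_{d^{\pi_t}}(U_{\eta_t}\pi_t,\pi).\tag{1}$$
All algorithms start from the uniform policy, and one *iteration* is one surrogate minimization.

**Assumption 1** (Exploration). $\rho(s)\ge\rho_{\min}>0$ for every state $s$.

Asad et al. [2025] make the same assumption. Our bounds for replay involve only $\ln(1/\rho_{\min})$, so they remain meaningful for exponentially large state spaces.

**Assumption 2** (Linear realizability). The policies are log-linear, $f_\theta(s,a)=\langle X(s,a),\theta\rangle$ with $\theta\in\mathbb R^d$. For every $\pi\in\Pi$, the function $Q^\pi$ lies in
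$$\mathcal F=\{(s,a)\mapsto\langle X(s,a),\theta\rangle+b(s):\ \theta\in\mathbb R^d,\ b\in\mathbb R^{\mathcal S}\}.$$

This holds in every linear MDP. It ensures that the NPG update, which is proportional to $\pi e^{\eta A^\pi}$, stays in $\Pi$.

## 3 SOFTMAX POLICY MIRROR ASCENT: WITHOUT REPLAY

Under Assumption 2, the target misses $\Pi$ only because $\ln(1+\eta A^\pi)$ differs from $\eta A^\pi$ at second order. We show that the fit can magnify this error and charge it to the optimal action.

### 3.1 Bandit Setting

Suppose that rewards are Bernoulli, with failures given weight $w_0$ and successes weight $w_1$. Weighted maximum likelihood then fits the target
$$q(a)\propto\pi_t(a)\,\big[w_0(1-r(a))+w_1r(a)\big],\qquad 0\le w_0\le w_1,\quad w_1>0.\tag{2}$$
SPMA has $w_0=1-\eta_tJ(\pi_t)$ and $w_1=w_0+\eta_t$. Rejection sampling has $w_0=0$, and exponentiating the observed reward gives $w_1/w_0=e^{\eta_t}$.

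**Theorem 1.** *For every $K\ge2\cdot10^5$, there is a $K$-armed bandit satisfying Assumption 2, with $d=2$ and $\Delta\ge1/3$, that has the following property. Whatever weights in (2) are used at each iteration,*
$$J(\pi^*)-J(\pi_t)\ge1/4\qquad\text{for all }t\le\sqrt K/1250.$$

The proof is in Appendix B. In the instance, a step of size $\eta$ adds $O(\eta)$ to the log-odds of the best arm, while the fit subtracts $\Omega(\eta^2\sqrt K)$. No step-size gains more than $O(1/\sqrt K)$.

### 3.2 MDP Setting

In the bandit above, the best arm is rare from the start. In an MDP, SPMA itself can make it rare, even when there are only four actions.

**Theorem 2.** *Let $K$ and $H\ge1600$ be multiples of $4$. There is an MDP with $K$ actions, $H/4+3$ states, uniform $\rho$ and features of norm at most $2$ that satisfies Assumption 2 and has the following property. For every sequence of admissible step-sizes, the iterates of (1) satisfy*
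$$J(\pi^*)-J(\pi_t)\ge1/4\qquad\text{for all }t\le K^{H/400}/72.$$
*The same holds if $d^{\pi_t}$ in (1) is replaced by any positive state weights.*

This is consistent with Asad et al. [2025, Theorem 3]. Their contraction factor involves the probability of the greedy action, which can be exponentially small here. The next result shows that our lower bounds have the right form.

**Theorem 3.** *Under Assumptions 1 and 2, let $\Gamma=\sqrt{HK^H/\rho_{\min}}$ and $\eta_t=(5H^3\Gamma T)^{-1/2}$. Then the iterates of (1) satisfy*
$$\min_{t<T}\,[J(\pi^*)-J(\pi_t)]\le(H\ln K+1)\sqrt{5H^3\Gamma/T}.$$

Both theorems are proved in Appendix C. At a small constant accuracy, the worst-case complexity of optimally tuned SPMA is therefore $\tilde\Theta(\sqrt K)$ for bandits. It is $K^{\Theta(H)}$ for MDPs with $\rho_{\min}\ge1/H$.

## 4 SOFTMAX POLICY MIRROR ASCENT: WITH REPLAY

The target $U_\eta\pi$ is an Euler step for the NPG flow
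$$\dot p_\tau=p_\tau A^{p_\tau}.\tag{3}$$
Ollivier et al. [2017] make a similar observation about weighted maximum likelihood in black-box optimization. Fitting a weighted union of old batches amounts to fitting a convex combination of old targets. We choose this combination so that the Euler errors cancel to a high order $n$.

We use the $L^1$ Markov inequality [Hille et al., 1937]: there is a universal constant $C_0$ such that $\int_0^1|f'|\le C_0n^2\int_0^1|f|$ for every polynomial $f$ of degree at most $n$. Set
$$\Lambda=\ln\frac{4H}{\rho_{\min}},\quad W=\frac1{10^4H^2\Lambda},\quad\lambda=\frac1{200},\quad m=\lceil4C_0n^2\rceil,\quad M=m(n+1).$$
A *phase* consists of $M$ iterations and follows (3) for time $W$, on the grid
$$\tau_t=W(1+1/m)^{t-M}\quad(m\le t\le M),\qquad\tau_t=(t/m)\,\tau_m\quad(0\le t<m).$$
At iteration $t$, batch $i\in\{0,\dots,t-1\}$ receives the weight
$$\alpha_{t,i}=(1-\lambda)\,\mathbb 1\{i=0\}+\lambda\,(\tau_{i+1}-\tau_i)/\tau_t.$$
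These weights sum to one. For $t<m$ we take $\eta_{t,i}=0$, and for later iterations we use the following lemma.

**Lemma 1.** *For $m\le t\le M$, there are step-sizes $\eta_{t,i}\in[0,1/(25H^2)]$ such that every polynomial $y$ of degree at most $n$ satisfies*
$$y(\tau_t)=\sum_{i<t}\alpha_{t,i}\big[y(\tau_i)+\eta_{t,i}\,y'(\tau_i)\big].\tag{4}$$

Condition (4) is a linear feasibility problem, so the step-sizes can be computed before any interaction.

> **Algorithm 1: SPMA with replay**
>
> **Input**: $n$ (order), $N$ (number of phases). Let $\nu_0$ be uniform.
>
> **for** $j=0,\dots,N-1$:
> 1. Empty the buffer. Set $\pi_0=\nu_j$ and $\mu=d^{\nu_j}$.
> 2. For $t=1,\dots,M$, add the batch of $\pi_{t-1}$ to the buffer and let $\pi_t\in\Pi$ minimize $\ell_t(\pi)=\sum_{i<t}\alpha_{t,i}\,D_\mu(U_{\eta_{t,i}}\pi_i,\pi)$.
> 3. Set $\nu_{j+1}=\pi_M$.
>
> **Return** $\nu_N$.

The batch of $\pi_i$ is collected by drawing $s\sim\mu$, drawing $a\sim\pi_i(\cdot|s)$, and rolling out $\pi_i$ to get an unbiased advantage estimate $\hat A\in[-H,H]$. Up to a constant,
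$$\ell_t(\pi)=-\sum_{i<t}\alpha_{t,i}\,\mathbb E_{\text{batch }i}\big[(1+\eta_{t,i}\hat A)\ln\pi(a|s)\big].$$
This is a classification loss with positive sample weights, and it is convex in $\theta$ for log-linear policies. As in Section 3, we analyze its population version.

### 4.1 Comparison to Existing Approaches

**Comparison to NPG and critic-based methods**: Given an accurate critic, one can fit $\pi e^{\eta A^\pi}$ directly [Abdolmaleki et al., 2018], which is NPG under Assumption 2. Exponentiating noisy returns is no substitute, since Theorem 1 covers it. For general parameterizations, analyses of policy mirror descent typically bound the approximation error of every update and pay a concentrability coefficient [Alfano et al., 2023]. Huang et al. [2026] give finite-sample guarantees for softmax linear contextual bandits, using PPO-type and squared-loss objectives.

**Comparison to tabular results**: The exponential lower bound of Li et al. [2021] concerns softmax policy gradient and holds without FA. Ours is caused by the projection onto $\Pi$. Wang et al. [2026] show that stale rollouts can save gradient steps in tabular bandits. Each of their fits uses a single rollout policy, as in Section 3.

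**Comparison to other uses of replay**: Advantage-weighted regression [Peng et al., 2019] uses a buffer to reuse samples, and Peng et al. [2026] use one to implement dual averaging by regression. In Algorithm 1, the buffer cancels a bias that persists with infinite data.

**Comparison to numerical integrators**: Writing a multistep method as a convex combination of Euler steps is the idea behind strong-stability-preserving schemes [Shu, 1988]. Such schemes exist at every order, which can be shown by duality [Németh and Ketcheson, 2015]. Lemma 1 is a quantitative version for our grid. The further difficulty here is that every step is followed by a projection that can magnify errors in the logits without any feature-independent bound.

### 4.2 Theoretical Guarantee

For $\tau\ge0$, define
$$\pi^\star_\tau(a|s)=\tfrac1K\exp\big(\tau r(s,a)+\gamma(Pv_\tau)(s,a)-v_\tau(s)\big),$$
where $v_\tau$ is the unique function for which this is a policy. It is the optimal policy of the entropy-regularized MDP at temperature $1/\tau$.

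**Assumption 3** (Path realizability). $\pi^\star_\tau\in\Pi$ for all $\tau\ge0$.

This assumption makes no reference to the iterates, and $\Pi$ is otherwise arbitrary. For a bandit, it says that $\Pi$ contains the policies proportional to $e^{\tau r}$. It is implied by Assumption 2 (Lemma 5).

**Assumption 4** (Excess risk). At every iteration, $\ell_t(\pi_t)\le\inf_{\pi\in\Pi}\ell_t(\pi)+2^{-n}$.

Exact minimization satisfies this condition.

**Theorem 4.** *Under Assumptions 1, 3 and 4, Algorithm 1 with $N=\lceil2(H\ln K+1)/(\epsilon W)\rceil$ and $n=11N$ returns an $\epsilon$-optimal policy. The number of iterations is*
$$O\big((H^3\Lambda\ln K/\epsilon)^4\big).$$

The bound involves no property of the parameterization. For log-linear policies, a much lower order suffices.

**Theorem 5.** *Suppose that Assumptions 1 and 2 hold and the surrogates are minimized exactly. Let $L=H\ln K+\ln\frac{8H^2}{\epsilon\rho_{\min}}$. For a universal constant $C$, Algorithm 1 with $n=\lceil CL\rceil$ and $N=\lceil2L/(W\max\{\epsilon,\Delta\})\rceil$ returns an $\epsilon$-optimal policy. The number of iterations is*
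$$O\left(\frac{H^2\Lambda L^4}{\max\{\epsilon,\Delta\}}\right).$$
*Here $\Delta$ may be replaced by any lower bound on it, including zero.*

Both theorems are proved in Appendix D. At constant accuracy, replay reduces the iteration count on the bandit of Theorem 1 from $\Omega(\sqrt K)$ to $O(\ln^4K)$. On the MDP of Theorem 2, it reduces $K^{\Omega(H)}$ to $\mathrm{poly}(H,\ln K)$. For a fixed MDP, the count is polylogarithmic in $1/\epsilon$. In the worst case, the factor $1/\epsilon$ is unavoidable.

**Proposition 1.** *For $\epsilon\le1/4$, there is a tabular bandit on which any method that fits convex combinations of admissible targets of earlier iterates needs at least $\ln(K-1)/(4\epsilon)$ iterations to become $\epsilon$-optimal.*

## 5 DISCUSSION

Under function approximation, SPMA can be exponentially slow however its step-sizes are tuned. The same surrogates, averaged over a buffer, give polynomial iteration complexity under realizability.

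These results concern iterations. The tolerated excess risk is exponentially small, so they do not imply a polynomial sample complexity. We have not optimized the constants or exponents, and we have not tested the schedule empirically. Two questions remain open: the best rate attainable with a buffer of fixed size, and how much of the gain survives at realistic batch sizes.

---

# Supplementary Material

## Organization of the Appendix

- A: Preliminaries
- B: Multi-armed Bandit Proofs
- C: MDP Proofs Without Replay
- D: MDP Proofs With Replay

## A Preliminaries

Sums without indices run over all state-action pairs. For $a,b>0$, let $\psi(a,b)=a\ln(a/b)-a+b$, so that $D_\mu(\pi,\pi')=\sum\mu\,\psi(\pi,\pi')$. Taylor's theorem and the inequalities $1-1/x\le\ln x\le x-1$ give
$$\frac{(a-b)^2}{2\max\{a,b\}}\le\psi(a,b)\le\frac{(a-b)^2}{2\min\{a,b\}},\qquad(\sqrt a-\sqrt b)^2\le\psi(a,b)\le\frac{(a-b)^2}b.\tag{5}$$
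Consequently, for $0\le\omega\le1/2$,
$$\min\{\psi(a,b),\psi(b,a)\}\le\omega^2b\ \Longrightarrow\ |\sqrt{a/b}-1|\le\omega\ \Longrightarrow\ |\ln(a/b)|\le4\omega.\tag{6}$$

For policies $\pi$ and $\bar\pi$, write $\mathrm{KL}_s=\mathrm{KL}(\pi(\cdot|s)\|\bar\pi(\cdot|s))$ and $b(s)=\sum_a(\pi-\bar\pi)(a|s)\,Q^\pi(s,a)$. Let $P^{\bar\pi}$ be the state transition matrix of $\bar\pi$. The Bellman equations and Pinsker's inequality give
$$V^\pi-V^{\bar\pi}=(I-\gamma P^{\bar\pi})^{-1}b,\qquad b(s)^2\le\tfrac12H^2\,\mathrm{KL}_s,\qquad\|V^\pi-V^{\bar\pi}\|_\infty\le H^2\max_s\sqrt{\mathrm{KL}_s}.\tag{7}$$

The next lemma is the usual Pythagorean identity for exponential families [Csiszár, 1975].

**Lemma 2.** *Let $\Pi$ be log-linear, and let $\mu$ and the policy $q$ be positive. Then $D_\mu(q,\cdot)$ has a unique minimizer $\pi\in\Pi$. It satisfies $\sum\mu(\pi-q)f=0$ for all $f\in\mathcal F$, and $D_\mu(\pi,\bar\pi)\le D_\mu(q,\bar\pi)$ for all $\bar\pi\in\Pi$.*

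*Proof.* The function $z\mapsto\sum\mu(e^z-qz)$ is strictly convex and coercive on $\mathcal F$. At its minimizer, $\pi=e^z$ satisfies the stated moment condition. Taking $f$ to be a state indicator shows that $\pi$ is a policy, so $\pi\in\Pi$. On logarithms of policies, the function equals $D_\mu(q,\cdot)$ up to a constant. Finally, the choice $f=\ln(\pi/\bar\pi)$ gives $D_\mu(q,\bar\pi)=D_\mu(q,\pi)+D_\mu(\pi,\bar\pi)$. ∎

Fix an optimal action $a^*_s$ at each state, and let $\chi=K^{-H}/e$. The first conclusion below is the standard regret argument for NPG [Agarwal et al., 2021].

**Lemma 3.** *Let $(p_\sigma)_{0\le\sigma\le\tau}$ be a piecewise continuous family of policies. Suppose that a policy $\pi$ satisfies, for all $s$,*
$$\ln\pi(a_s^*|s)\ge-\ln K-\frac1H+\int_0^\tau A^{p_\sigma}(s,a^*_s)\,d\sigma.$$
*Then for all $s$, we have $\int_0^\tau(V^*-V^{p_\sigma})(s)\,d\sigma\le H\ln K+1$ and $\pi(a^*_s|s)\ge\chi$.*

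*Proof.* Since $\ln\pi\le0$, the integral in the hypothesis is at most $\ln K+1/H$. By the performance difference lemma, $(V^*-V^p)(s)$ is $H$ times an average of $A^p(s',a^*_{s'})$, under a distribution that does not depend on $p$. This proves the first claim.

Next, $A^p(s,a_s^*)\ge-\gamma\,[P(V^*-V^p)](s,a^*_s)$. Hence
$$\ln\pi(a_s^*|s)\ge-\ln K-1/H-\gamma(H\ln K+1)=-H\ln K-1.\qquad∎$$

## B Multi-armed Bandit Proofs

Fix a real number $k\ge24$. Consider a state whose actions are of four types, with features
$$X_1=(-1,0),\quad X_2=(0,0),\quad X_3=(1,1/k),\quad X_4=(0,1).$$
For $\xi\in[-2,4]$, let $\xi_i=\langle X_i,(1,\xi)\rangle$, so that $(\xi_1,\dots,\xi_4)=(-1,0,1+\xi/k,\xi)$. Let $p_i$ be the total probability of type $i$ under a log-linear policy, and define $\Psi(p)=\ln(p_4/\min_{i\le3}p_i)$.

**Lemma 4.** *Let $p'$ be the log-linear fit to $q_i\propto p_i(1+\zeta\xi_i)$, where $\zeta\in[0,1/4]$.*

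*(i) For $i\in\{1,3\}$, we have $\dfrac{p'_4}{p'_i}\le\dfrac{1+\zeta\xi}{1-\zeta}\cdot\dfrac{p_4}{p_i}$.*

*(ii) If $e^{\Psi(p)}\le1/(30k^2)$, then $\Psi(p')\le\Psi(p)+72/k$.*

*Proof.* The vector $c=(k,1-2k,k,-1)$ spans the orthogonal complement of the constants and the two feature coordinates. By Lemma 2, $p'=q+yc$ for a scalar $y$. Since $p$ and $p'$ are log-linear, $y$ is a root of the increasing function
$$G(y)=\sum_ic_i\ln\frac{q_i+yc_i}{p_i}.$$
Using $x-x^2\le\ln(1+x)\le x$ for $x\ge-1/2$, and $\xi^2-\xi\le12$,
$$G(0)=k\ln\big(1-\zeta^2+\zeta(1-\zeta)\xi/k\big)-\ln(1+\zeta\xi)\le-(k+\xi-\xi^2)\zeta^2\le-k\zeta^2/2.$$
Thus $y\ge0$, so $p_4'\le q_4$, $p_1'\ge q_1$ and $p_3'\ge q_3$. As $\xi_i\ge-1$ for $i\le3$, part (i) follows.

For (ii), note that $\frac{1+\zeta\xi}{1-\zeta}\le\min\{8/3,\,e^{6\zeta}\}$. Hence $\Psi(q)\le\Psi(p)+6\zeta$, and $q_4/q_i\le1/(10k^2)$ for $i\le3$. Let $u=\ln(q_4/p_4')\ge0$. Then $y=q_4(1-e^{-u})\le q_4\min\{u,1\}$. Using $-\ln(1-x)\le2x$ on $[0,1/2]$, we get
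$$\ln\frac{p_i'}{q_i}\le\frac u{10k}\quad(i=1,3),\qquad\ln\frac{q_2}{p_2'}\le\frac{2u}{5k}.$$
Therefore
$$k\zeta^2/2\le G(y)-G(0)\le\tfrac u{10}+\tfrac u{10}+\tfrac{4u}5+u=2u.$$
It follows that $\Psi(p')\le\Psi(q)-u/2\le\Psi(p)+6\zeta-k\zeta^2/8$. The maximum of $6\zeta-k\zeta^2/8$ over $\zeta$ is $72/k$. ∎

Suppose that $e^{\Psi}\le1/(90k^2)$ at some iteration. Since $e<3$, part (ii) gives $e^\Psi\le1/(30k^2)$ at that iteration and the next $\lfloor k/72\rfloor$, even if $\xi$ and $\zeta$ vary. Throughout that period,
$$\bar\xi:=\sum_ip_i\xi_i\le1+4/k+4p_4\le3/2.\tag{8}$$

**Proof of Theorem 1.** Take $k=\sqrt{K/300}\ge24$ and $\xi=4$, and give type $i$ the mean reward $(4+\xi_i)/8$. Assumption 2 holds, and $\Delta=(3-4/k)/8\ge1/3$.

Use one arm of type 4 and split the other arms as evenly as possible among types 1 to 3. Each of these types has at least $0.3K=90k^2$ arms, so initially $e^\Psi\le1/(90k^2)$. The target (2) has the form required by Lemma 4, with
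$$\zeta=\frac{w_1-w_0}{4(w_1+w_0)}\in[0,1/4].$$
By (8), the suboptimality is at least $(4-3/2)/8>1/4$ for all $t\le k/72$, and $k/72\ge\sqrt K/1250$. ∎

**Proof of Proposition 1.** Let one arm have mean $1/2+2\epsilon$ and the others mean $1/2$. The map $U_\eta$ multiplies the odds of the best arm by
$$1+\frac{2\epsilon\eta}{1+\eta(1/2-J(\pi))}\le1+4\epsilon.$$
The odds of a mixture do not exceed the largest odds among its components, and the tabular fit is exact. The odds after $t$ iterations are thus at most $e^{4\epsilon t}/(K-1)$. An $\epsilon$-optimal policy has odds at least $1$. ∎

## C MDP Proofs Without Replay

**Proof of Theorem 2.** Let $h=H/4$ and $k=K^{h/100}\ge256$.

*The instance.* The states are $s_0$, a chain $1,\dots,h$, an absorbing goal $h+1$ and an absorbing sink. The reward is $1$ at the goal and $0$ elsewhere. At chain state $j$, one action leads to $j+1$ and the others lead to the sink. State $s_0$ has $K/4$ actions of each type, with the transition probabilities below. The remaining probability goes to the sink.

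| Type | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| To the goal | $3/8$ | $1/2$ | $(5-2/k)/8$ | $1/4$ |
| To chain state 1 | $0$ | $0$ | $3/(4k)$ | $3/4$ |

At $s_0$ we use the features of Appendix B. Each chain state has its own coordinate, which indicates its advancing action. The absorbing states have zero features.

With $v=V^\pi(1)/H\in[0,1]$ and $\xi=6v-2$, type $i$ has action value $\gamma H(4+\xi_i)/8$. Hence Assumption 2 holds. Different states use disjoint parameters, so the fit separates over states and the state weights play no role.

*The update at $s_0$.* Let $\beta_t=\eta_tH\in[0,1]$ and $b=\gamma\beta_t/8$. The target multiplies $p_i$ by $1+b(\xi_i-\bar\xi)$. This has the form required by Lemma 4, with $\zeta=b/(1-b\bar\xi)$. Since $\bar\xi\in[-2,4]$, we have $\beta_t/14\le\zeta\le1/4$.

*The update on the chain.* Here the target is representable. The advancing probability at $j$ is therefore multiplied by
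$$1+\eta_t\big(\gamma V^{\pi_t}(j+1)-V^{\pi_t}(j)\big)\le\exp\big(\eta_t(V^{\pi_t}(j+1)-V^{\pi_t}(j))\big).$$
The value $v$ is $\gamma^h$ times the product of the advancing probabilities. Telescoping gives $v_{t+1}\le e^{\beta_t}v_t$. With $B_t=\sum_{i<t}\beta_i$, we obtain $v_t\le K^{-h}e^{B_t}=k^{-100}e^{B_t}$.

*Type 4 becomes rare.* Let $t_1\le\infty$ be the first $t$ with $B_t\ge28\ln(90k^2)$. For $t<t_1$ we have $B_t\le84\ln k$. Hence $v_t\le1/12$, $\xi\le-3/2$ and $\bar\xi\le1$. By Lemma 4(i), each of these iterations multiplies $p_4/p_1$ and $p_4/p_3$ by at most $1-\zeta/2\le e^{-\beta_t/28}$.

If $t_1$ is finite, both ratios are therefore at most $1/(90k^2)$ at time $t_1$. The types have equal multiplicities, so $\sum_ic_i\ln p_i=0$, that is,
$$(2k-1)\ln(p_2/p_4)=k\ln(p_1/p_4)+k\ln(p_3/p_4).$$
Thus $p_4/p_2\le1/(90k^2)$ as well, and (8) applies from time $t_1$.

*Conclusion.* We have shown that $\bar\xi\le3/2$ for all $t\le k/72$. An optimal policy has $v=\gamma^h\ge3/4$, and so $\xi\ge5/2$. Hence $V^*(s_0)-V^{\pi_t}(s_0)\ge\gamma H/8$, and
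$$J(\pi^*)-J(\pi_t)\ge\frac{H-1}{8(h+3)}\ge\frac14.\qquad∎$$

**Proof of Theorem 3.** Write $\eta$ for the step-size and $\beta=\eta H\le1/2$, so that $5\Gamma\beta^2=1/(HT)$. Let $x=\eta A^{\pi_t}$, $q=U_\eta\pi_t$ and $g=x-\ln(1+x)\in[0,\beta^2]$.

The policy $\bar\pi\propto qe^g=\pi_te^x$ lies in $\Pi$. By Hoeffding's lemma, at every state,
$$\mathrm{KL}(q\|\bar\pi)=\ln\mathbb E_qe^g-\mathbb E_qg\le\beta^4/8.$$
Hence $D_{d^{\pi_t}}(q,\pi_{t+1})\le\beta^4/8$.

Suppose that $\pi_t(a^*_s|s)\ge\chi$. Then $q(a^*_s|s)\ge\chi/2$, and at the pair $(s,a^*_s)$,
$$\psi(q,\pi_{t+1})\le\frac{H\beta^4}{8\rho_{\min}}\le(\Gamma\beta^2)^2q.$$
By (6), at this pair,
$$\ln(\pi_{t+1}/\pi_t)\ge x-\beta^2-4\Gamma\beta^2\ge x-\frac1{HT}.$$

Apply Lemma 3 with $p_\sigma=\pi_{\lfloor\sigma/\eta\rfloor}$. By induction on $t$, its hypothesis holds for $\pi_t$ with $\tau=\eta t$, and $\pi_t(a^*_s|s)\ge\chi$, for all $t\le T$. Its first conclusion gives $\eta\sum_{t<T}[J(\pi^*)-J(\pi_t)]\le H\ln K+1$. Dividing by $\eta T$ finishes the proof. ∎

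## D MDP Proofs With Replay

### D.1 The Step-sizes

**Proof of Lemma 1.** On $[0,\tau_t)$, define $G(\sigma)=\sum_{i:\tau_i\le\sigma}\alpha_{t,i}\in[1/2,1]$. Then
$$y(\tau_t)-\sum_{i<t}\alpha_{t,i}\,y(\tau_i)=\int_0^{\tau_t}Gy'.$$
Let $g_i=\int_{\tau_i}^{\tau_{i+1}}G$, and let $f$ be a polynomial of degree less than $n$. Every grid cell in $[0,\tau_t]$ has length at most $\tau_t/m$. The Markov inequality, rescaled to $[0,\tau_t]$, gives
$$\sum_{i<t}\int_{\tau_i}^{\tau_{i+1}}G\,|f-f(\tau_i)|\le\frac{\tau_t}m\int_0^{\tau_t}|f'|\le\frac14\int_0^{\tau_t}|f|.$$
Using this twice, together with $G\ge1/2$,
$$\Big|\int_0^{\tau_t}Gf-\sum_{i<t}g_if(\tau_i)\Big|\le\frac14\int_0^{\tau_t}|f|\le\sum_{i<t}|g_if(\tau_i)|.$$
The linear functional on the left is thus dominated by the $\ell_1$ norm of $(g_if(\tau_i))_i$. By the Hahn–Banach theorem, it equals $\sum_iz_ig_if(\tau_i)$ for some $z_i\in[-1,1]$ that do not depend on $f$.

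Set $\eta_{t,i}=(1+z_i)g_i/\alpha_{t,i}$. Taking $f=y'$ gives (4). Moreover, $0\le\eta_{t,i}\le2\tau_t/\lambda\le400W\le1/(25H^2)$. ∎

### D.2 The Flow

Part (ii) of the next lemma is known [Müller and Cayci, 2024]. We include its short proof.

**Lemma 5.** *From every positive policy, (3) has a unique solution for all times, with the following properties.*

*(i) $|\frac d{d\tau}\ln p_\tau|\le H$, and $V^{p_\tau}(s)$ is non-decreasing in $\tau$ for every $s$.*

*(ii) If $p_0$ is uniform, then $p_\tau=\pi^\star_\tau$ and $\|V^*-V^{p_\tau}\|_\infty\le(H\ln K+1)/\tau$.*

*(iii) Under Assumption 2, $p_0\in\Pi$ implies $p_\tau\in\Pi$.*

*(iv) Around every $\tau$, the solution extends holomorphically to the open disc of radius $R=1/(24H^2)$. On this disc, $|p|\le2p_\tau$ entrywise.*

*Proof.* Solve $\dot z=A^{\mathrm{softmax}(z)}$ from $z_0=\ln p_0$, and put $p=\mathrm{softmax}(z)$. The vector field is smooth and bounded by $H$. Under Assumption 2 it maps $\mathcal F$ into $\mathcal F$, which gives (iii). Differentiating the Bellman equation gives $\dot V=(I-\gamma P^p)^{-1}\sum_ap\,(A^p)^2\ge0$, which completes (i).

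For (ii), $v_\tau$ is smooth by the implicit function theorem, and $v_0=0$. Differentiating $\sum_a\pi^\star_\tau(a|s)=1$ shows that $\dot v_\tau$ solves the Bellman equation of $\pi_\tau^\star$. Hence $\frac d{d\tau}\ln\pi^\star_\tau=A^{\pi_\tau^\star}$. The rate follows from Lemma 3 and (i).

For (iv), extend $V^p=(I-\gamma P^p)^{-1}\sum_ap\,r$ and $A^p=r+\gamma PV^p-V^p$ to complex $p=p_\tau e^z$ with $\|z\|_\infty\le1/(4H)$. There,
$$\sum_a|p(a|s)|\le1+\frac1{2H},\qquad\|\gamma P^p\|_\infty\le1-\frac1{2H}.$$
So $A^p$ is holomorphic in $z$, with $|V^p|\le3H$ and $|A^p|\le6H$. By the existence theorem for holomorphic differential equations, the solution of $\dot z=A^{p_\tau e^z}$ from $z=0$ exists and stays in this polydisc for complex times of modulus less than $\frac{1/(4H)}{6H}=R$. ∎

**Lemma 6.** *If $\|\ln\pi-\ln\pi'\|_\infty\le1/(3H\Lambda)$, then $d^{\pi'}\le2d^\pi$.*

*Proof.* A trajectory with at most $H\Lambda$ actions is at most $e^{1/3}$ times as likely under $\pi'$ as under $\pi$. Later times contribute at most $\gamma^{H\Lambda}\le e^{-\Lambda}\le d^\pi(s)/4$ to $d^{\pi'}(s)$. Finally, $e^{1/3}+1/4<2$. ∎

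### D.3 Stability

We measure errors in the on-policy KL divergence. In this divergence, forming a target amplifies errors by at most a constant, whatever the features and $\rho_{\min}$. The proof uses the on-policy contraction argument of Tsitsiklis and Van Roy [1997].

**Lemma 7.** *Let $\pi$ and $\bar\pi$ be positive policies with $\mu/2\le d^{\bar\pi}\le2\mu$, and let $0\le\eta\le1/(25H^2)$. Then $D_\mu(U_\eta\pi,U_\eta\bar\pi)\le2D_\mu(\pi,\bar\pi)$.*

*Proof.* Write $D=D_\mu(\pi,\bar\pi)$, $\bar d=d^{\bar\pi}$ and $g=A^\pi-A^{\bar\pi}$. Since $\gamma\,\bar dP^{\bar\pi}\le\bar d$, Jensen's inequality gives, for every $v$,
$$\sum\bar d\,\bar\pi\,(\gamma Pv)^2\le\gamma\|v\|^2_{L^2(\bar d)}.$$
In particular, $(I-\gamma P^{\bar\pi})^{-1}$ has norm at most $1/(1-\sqrt\gamma)\le2H$ on $L^2(\bar d)$. For $v=V^\pi-V^{\bar\pi}$, (7) then gives
$$\|v\|^2_{L^2(\bar d)}\le2H^4D_{\bar d}(\pi,\bar\pi)\le4H^4D.$$
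As $g=\gamma Pv-v$, it follows that $\sum\mu\bar\pi g^2\le2\cdot4\|v\|_{L^2(\bar d)}^2\le32H^4D$. By (5), $\pi\le2\bar\pi+2\psi(\pi,\bar\pi)$. Together with $|g|\le2H$, this gives $\sum\mu\pi g^2\le72H^4D$.

Now use the identity
$$\psi(ax,by)=x\,\psi(a,b)+a\,\psi(x,y)+(a-b)(x-y)$$
with $a=\pi$, $b=\bar\pi$, $x=1+\eta A^\pi$ and $y=1+\eta A^{\bar\pi}$. By (5), $\psi(x,y)\le\eta^2g^2$. By (5) and the Cauchy–Schwarz inequality,
$$\sum\mu|\pi-\bar\pi||g|\le\sqrt{2D}\,\Big(\sum\mu(\pi+\bar\pi)g^2\Big)^{1/2}\le15H^2D.$$
Hence $D_\mu(U_\eta\pi,U_\eta\bar\pi)\le(1+\eta H+72\eta^2H^4+15\eta H^2)D\le2D$. ∎

Within a phase, let $q_t=\sum_{i<t}\alpha_{t,i}U_{\eta_{t,i}}\pi_i$. Then $\ell_t$ equals $D_\mu(q_t,\cdot)$ up to a constant. Let $\delta=2^{-n}$.

**Lemma 8.** *Let $p$ be a solution of (3) with $\mu/2\le d^{p_\tau}\le2\mu$ on $[0,W]$. Put $\bar\pi_t=p_{\tau_t}$ and $D_t=D_\mu(\pi_t,\bar\pi_t)$. Then, for $1\le t\le M$,*
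$$D_\mu(q_t,\bar\pi_t)\le2D_0+2\lambda\max_{i<t}D_i+\delta.$$

*Proof.* Let
$$\bar q_t=\sum_{i<t}\alpha_{t,i}U_{\eta_{t,i}}\bar\pi_i=\sum_{i<t}\alpha_{t,i}(p_{\tau_i}+\eta_{t,i}\dot p_{\tau_i}).$$
We first show that $\bar q_t\le(1+\delta)\bar\pi_t$ entrywise. For $t<m$, the step-sizes vanish and $\tau_t\le W\delta$, so Lemma 5(i) gives $\bar q_t\le e^{HW\delta}\bar\pi_t\le(1+\delta)\bar\pi_t$.

For $t\ge m$, expand $p_\sigma=\sum_lc_l(\sigma-\tau_t)^l$. Lemma 5(iv) and Cauchy's estimate give $|c_l|\le2R^{-l}\bar\pi_t$. By (4), the terms with $l\le n$ contribute exactly $\bar\pi_t$ to $\bar q_t$. Since $W\le R/400$ and $\eta_{t,i}\le R$,
$$|\bar q_t-\bar\pi_t|\le2\bar\pi_t\sum_{l>n}(l+1)\,400^{1-l}\le\delta\,\bar\pi_t.$$

It follows that $D_\mu(q_t,\bar\pi_t)\le D_\mu(q_t,\bar q_t)+\delta$. Joint convexity of the KL divergence and Lemma 7 give $D_\mu(q_t,\bar q_t)\le2\sum_{i<t}\alpha_{t,i}D_i$. The definition of $\alpha_{t,i}$ completes the proof. ∎

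### D.4 General Function Approximation

**Proof of Theorem 4.** We compare all iterates with the single curve $\pi_\tau^\star$. Let
$$w=\frac{\rho_{\min}}{HK}\,e^{-HWN},\qquad\omega=\frac{\epsilon}{16H^2\Lambda}.$$
By Lemma 5, $\mu(s)\pi^\star_\tau(a|s)\ge w$ for every occupancy $\mu$ and every $\tau\le NW$.

We have $N\ge2\cdot10^4H^2\Lambda(H\ln K+1)/\epsilon$. So each of $\log_2(H/\rho_{\min})$, $\log_2K$, $HWN\log_2e$ and $2\log_2(1/\omega)$ is at most $N/4$. Therefore
$$2^{10N}\delta=2^{-N}\le w\omega^2.$$
By (6) and (7), for every occupancy $\mu$ and every $\tau\le NW$,
$$D_\mu(\pi,\pi_\tau^\star)\le2^{10N}\delta\ \Longrightarrow\ \|\ln\pi-\ln\pi^\star_\tau\|_\infty\le\frac1{4H\Lambda}\ \text{ and }\ \|V^\pi-V^{\pi^\star_\tau}\|_\infty\le\frac\epsilon2.\tag{9}$$

We prove by induction on $j\le N$ that
$$D_{d^{\nu_j}}(\nu_j,\pi^\star_{jW})+\delta\le B_j:=2^{10j}\delta.\tag{10}$$
This holds for $j=0$. Assume it for some $j<N$, and take $p_\tau=\pi^\star_{jW+\tau}$ in phase $j$. By (9) and Lemma 5(i), $\|\ln\nu_j-\ln p_\tau\|_\infty\le1/(3H\Lambda)$ on $[0,W]$. Lemma 6 then shows that Lemma 8 applies.

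We claim that $D_t\le144B_j$ for all $t\le M$. This is true for $t=0$. If it holds before iteration $t$, Lemma 8 gives
$$D_\mu(q_t,\bar\pi_t)+\delta\le2B_j+288\lambda B_j\le4B_j.$$
By Assumption 3, $\bar\pi_t\in\Pi$, so Assumption 4 gives $D_\mu(q_t,\pi_t)\le4B_j$. By (5) and the triangle inequality,
$$\sum\mu\,(\sqrt{\pi_t}-\sqrt{\bar\pi_t})^2\le16B_j\le w.$$
Hence $\sqrt{\pi_t}\le2\sqrt{\bar\pi_t}$ entrywise. The last inequality of (5) now gives $\psi(\pi_t,\bar\pi_t)\le9(\sqrt{\pi_t}-\sqrt{\bar\pi_t})^2$. So $D_t\le144B_j$, as claimed.

In particular, (9) applies to $\nu_{j+1}=\pi_M$. By Lemma 6, $d^{\nu_{j+1}}\le2d^{\bar\pi_M}\le4\mu$. The left side of (10) at $j+1$ is therefore at most $576B_j+\delta\le B_{j+1}$, which completes the induction.

Finally, (10) at $j=N$, (9) and Lemma 5(ii) give
$$\|V^*-V^{\nu_N}\|_\infty\le\frac\epsilon2+\frac{H\ln K+1}{NW}\le\epsilon.$$
The number of iterations is $NM=O(Nn^3)=O(N^4)$. ∎

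### D.5 Log-linear Policies

**Proof of Theorem 5.** Let $\omega=\epsilon/(4H^2N)$. Since $N\le\lceil2L/(\epsilon W)\rceil$, we have $\ln N=O(L)$. For a large enough universal $C$, therefore,
$$2\delta H/\rho_{\min}\le(\omega\chi)^2.$$

*One phase.* In phase $j$, let $p$ solve (3) from $\nu_j$. It stays in $\Pi$ by Lemma 5(iii). Lemmas 5(i) and 6 show that Lemma 8 applies, with $D_0=0$. By Lemma 2,
$$D_t\le D_\mu(q_t,\bar\pi_t)\le2\lambda\max_{i<t}D_i+\delta.$$
Hence $D_t\le2\delta$ for all $t$. Writing $\bar\nu_{j+1}=p_W$, we obtain at every state
$$\mathrm{KL}\big(\nu_{j+1}(\cdot|s)\,\|\,\bar\nu_{j+1}(\cdot|s)\big)\le(\omega\chi)^2.\tag{11}$$

*Joining the phases.* Concatenate these solutions into a family $(p_\sigma)_{0\le\sigma\le NW}$. It follows (3), except for a jump from $\bar\nu_j$ to $\nu_j$ at each time $jW$ with $1\le j\le N$.

We claim that each jump lowers $\ln p(a^*_s|s)$ by at most $1/(HN)$. If this is true of the earlier jumps, Lemma 3 gives $\bar\nu_j(a_s^*|s)\ge\chi$. Then (11) and (6) bound the next jump by $4\omega\le1/(HN)$, which proves the claim. Lemma 3 now gives, for every $s$,
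$$\int_0^{NW}(V^*-V^{p_\sigma})(s)\,d\sigma\le H\ln K+1=\ln(1/\chi).\tag{12}$$

*The case $\epsilon\ge\Delta$.* Values do not decrease between jumps. By (7) and (11), each jump lowers them by at most $H^2\omega$. So (12) implies
$$\|V^*-V^{\nu_N}\|_\infty\le\frac{H\ln K+1}{NW}+NH^2\omega\le\frac\epsilon2+\frac\epsilon4.$$

*The case $\epsilon<\Delta$.* We adapt the gap argument for NPG of Khodadadian et al. [2021]. Let $u_\sigma(s)$ be the probability that $p_\sigma$ gives to suboptimal actions at $s$. Every such action has $A^p(s,a)\le-\Delta+(V^*-V^p)(s)$. Between jumps, therefore,
$$\dot u\le(-\Delta+V^*-V^{p_\sigma})\,u.$$
By (11) and Pinsker's inequality, each jump adds at most $\omega\chi$ to $u$. Grönwall's inequality and (12) give, after the last jump,
$$u(s)\le\chi^{-1}\big(e^{-\Delta NW}+N\omega\chi\big).$$
The performance difference lemma gives $\|V^*-V^{\nu_N}\|_\infty\le H^2\max_su(s)$. Since $\Delta NW\ge L$, this is at most $e\epsilon/8+\epsilon/4\le\epsilon$. The argument uses only that $\Delta$ is a lower bound on the gaps.

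In both cases $\nu_N$ is $\epsilon$-optimal, and the number of iterations is $NM=O(NL^3)=O\big(H^2\Lambda L^4/\max\{\epsilon,\Delta\}\big)$. ∎
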